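# STRONG OPTIMALITY UP TO A CONSTANT FACTOR IN SEQUENTIAL SEARCH OF INDEPENDENT BOXES, AND THE PRICE OF DEPENDENCE

Claude

*Autonomous unpublished manuscript*

> An object lies in one of $N$ boxes. If it is in box $i$, the $j$th search of that box misses it with a random probability $\alpha_{ij}$, whose value is seen when the search is made. A policy is strongly optimal if it minimizes, for all $n$ at once, the probability that the object is still missing after $n$ searches. Such policies are known to exist under a monotonicity condition. We show that if the $N$ processes $\{\alpha_{ij}\}_{j\ge1}$ are independent of one another, with known but arbitrary laws, then one explicit policy comes within a factor 32 of the minimum at every $n$. For dependent processes, the best factor that randomized policies can guarantee is of exact order $\log N$. Given $K$ laws, each with independent processes, the best factor that one randomized policy can guarantee under all of them is, in the worst case, of exact order $\log K$.

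*Key words and phrases.* Strongly optimal policy, sequential search, random overlook probability, Gittins index, unknown deadline.

## 1. Introduction and summary.

We consider the search problem of Hall [7], [8]. A stationary object is in box $i$ with probability $p_i\ge0$, $1\le i\le N$, and one box is searched each day. The $j$th search of box $i$ discloses a random variable $\alpha_{ij}\in[0,1]$. If the object is in that box, the search overlooks it with probability $\alpha_{ij}$. Let $M$ be the day on which the object is found, and put
$$\beta_n=\inf_\sigma P_\sigma[M>n].$$
The infimum is over all adaptive policies, and a different policy may be used for each deadline $n$.

Chew [3] called a policy *strongly optimal* if it attains $\beta_n$ for every $n$. He proved that the one-stage look ahead rule does so when each box has a constant overlook probability. Kan [10] treated independent boxes with i.i.d. overlook probabilities. Hall [8] admitted dependence, under a monotonicity condition which keeps the most inviting box in first place while other boxes are searched. He remarked on the difficulty of problems lacking this property.

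The condition fails if a box can become more promising by being searched, and then a strongly optimal policy need not exist. We ask how much of strong optimality survives when the condition is dropped altogether.

**DEFINITION.** A policy $\pi$ is *strongly optimal within a factor* $\rho$ if $P_\pi[M>n]\le\rho\beta_n$ for every $n\ge0$.

No extra time is allowed, and the inequality must hold however small $\beta_n$ is. Such a policy is also within the factor $\rho$ of the least possible $E\,L(M)$, simultaneously for all nonnegative nondecreasing loss functions with $L(\infty)=\lim L(n)$. This follows from
$$E\,L(M)=L(1)+\sum_{n\ge1}\{L(n+1)-L(n)\}P[M>n].$$

Call the law of $\{\alpha_{ij}\}$ a *product law* if the $N$ processes are mutually independent. Dependence within each process is unrestricted. Our results are as follows.

- Under every product law, a nonrandomized policy is strongly optimal within a factor 32 (Theorem 1). It is built from stopping problems for single boxes.
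- Given $K$ product laws, one randomized policy is strongly optimal within a factor $C\log(2K)$ under each of them, and hence under every mixture of them. Under an arbitrary law the factor $C\log(2N)$ can be attained, by a randomized policy which does not use the law (Theorem 2).
- The order $\log N$ cannot be improved, even when the law is known and is a mixture of Kan's models (Theorem 3). The order $\log K$ cannot be improved for a policy that must serve under each of the $K$ laws (Theorem 4).

Thus the loss of monotonicity costs a bounded factor, while the further loss of independence can cost an unbounded one.

The closest earlier result is that of Epstein et al. [4] on sequencing jobs of known lengths. In our terms, each box is cleared after a known number of searches. They obtain the sharp factors 4 without randomization and $e$ with it. We borrow their idea of doubling on the remaining weight. Their sequence, however, is built from the last job backward, which an adaptive searcher cannot do.

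With independent processes the problem is a bandit problem, and the index rule of Gittins [5] minimizes $EM$; the application to search is due to Kelly, in the discussion of [5]. That rule has no bounded factor in the present sense (Section 5). Gupta et al. [6] and Ma [11] obtain a constant fraction of the optimal reward in bandit problems with one given horizon. Here that means a fraction of $1-\beta_n$, which gives no bound relative to $\beta_n$. Logarithmic ratios are known for the total flow time of unweighted jobs of unknown length [1], [9], [12], and we use devices from that work where indicated.

Our bounds concern the probability of failure, so they are informative when $\beta_n$ is small. We do not determine the best constant in Theorem 1. For a mixture of $K$ product laws with known weights, we place the worst factor only between the orders $\log\log K$ and $\log K$.

## 2. The model and the reserves.

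The array $\alpha=\{\alpha_{ij}\}$ is independent of the location of the object. A policy selects each box as a Borel function of the values seen so far and, if it is randomized, of independent auxiliary variables. We let every policy run forever, as though all its searches had failed.

The *mass* of box $i$ at *count* $m$, that is, after $m$ searches of it, is
$$w_i(m)=p_i\prod_{j\le m}\alpha_{ij}.$$
An *allocation* is a vector $\mathbf m$ of counts. Write $|\mathbf m|=\sum m_i$ and $W(\mathbf m)=\sum w_i(m_i)$. Let $\mathbf m^\pi(n)$ be the allocation reached by $\pi$ in $n$ searches, and let $W_n^\pi=W(\mathbf m^\pi(n))$. Conditioning on the array and the randomization gives
$$P_\pi[M>n]=E\,W_n^\pi .$$

Our policies will hold back, at each scale, a small amount of mass that is slow to remove. The next definition describes how. A *level* is a number $2^k$, with $k$ any integer.

**DEFINITION 1.** Fix the array. A *gate* consists of a level $x$, a *quota* $y>0$, and, for each box $i$ and count $m$, a *weight* $u_i(m)\ge0$ and an *index* $\gamma_i(m)$. At the allocation $\mathbf m$, box $i$ is *heavy* if $u_i(m_i)>x$ and *light* if $0<u_i(m_i)\le x$.

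List the light boxes in increasing lexicographic order of $(\gamma_i(m_i),i)$. A light box is *reserved* if those before it have total weight less than $y$. A box is *open* if it has positive weight and is not reserved. A sequence of searches is *legal* if each box is open when it is searched.

The reserved boxes form an initial segment of the list, called the *reserve*. Its weight is less than $y+x$. Call it *full* if its weight is at least $y$. It is full whenever some light box is open.

Part (a) of the next lemma plays the role of Hall's condition, and it holds by construction. The interchange in part (b) is the one familiar from chip-firing games [2].

**LEMMA 1.** (a) *If distinct boxes $i$ and $j$ are open, then $i$ is still open after a search of $j$.*

(b) *Suppose some legal sequence of length $T$ ends with no box open. Then every legal sequence from the same start has length at most $T$, and can be continued legally to the same final allocation.*

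**PROOF.** Part (a) is clear if $i$ is heavy. If $i$ is light, the reserve is full and precedes $i$. A search of $j$ changes none of its members, so $i$ stays open.

For (b), let $i$ be open at the start. By (a) it stays open until searched, so the given sequence searches it. If the first search of $i$ directly follows a search of $j$, both boxes were open before the latter. By (a) the two searches may be interchanged. In this way the search of $i$ can be moved to the front. Now use induction on the length of the other legal sequence. □

We call $T$ the *closing time* of the gate, and put $T=\infty$ if there is no such sequence. It does not depend on the order in which open boxes are searched.

## 3. Independent processes.

Assume a product law. Fix conditional distributions $\mu_i(dt\mid h)$ of the next term of process $i$, defined for every finite history $h$ of that process. We shall use a standard consequence of independence. If the processes are uncovered term by term in any adaptive order, then, given all that has been seen, the unseen part of process $i$ is still governed by $\mu_i$.

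Consider one box and omit its subscript. For $\lambda\ge0$ let
$$f(h,\lambda)=\inf_\tau E[\,w(h_\tau)+\lambda\tau\mid h\,],$$
where $h_t$ is the history after $t$ further searches and $\tau\ge0$ ranges over bounded stopping times. This is the decreasing limit of the finite horizon values. Hence it is Borel in $h$ and satisfies
$$f(h,\lambda)=\min\Big\{w(h),\ \lambda+\int f(ht,\lambda)\,\mu(dt\mid h)\Big\}. \tag{3.1}$$
It is nondecreasing and right continuous in $\lambda$, and it equals $w(h)$ when $\lambda\ge w(h)$. So there is a number $\gamma(h)\in[0,w(h)]$, the *Gittins index*, such that $f(h,\lambda)=w(h)$ if and only if $\lambda\ge\gamma(h)$.

Write $f_i(m,\lambda)$ and $\gamma_i(m)$ for the values at count $m$ along the actual array, and put
$$Z_i(m)=\sum_{l\ge m}\ \min_{m\le j\le l}\gamma_i(j).$$
This is the sum of Weber's prevailing charges [13]. The following bound is classical (see also Whittle [14]), and we prove it for completeness.

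**LEMMA 2.** $E[Z_i(m)\mid\alpha_{i1},\dots,\alpha_{im}]\le w_i(m)$.

**PROOF.** Let $h$ be the history at count $m$. For $\lambda>0$ let $\tau_\lambda\ge0$ be the number of further searches until the index is at most $\lambda$. By (3.1), $f(h_t,\lambda)+\lambda t$ stopped at $\tau_\lambda$ is a martingale. Hence $E\tau_\lambda<\infty$ and
$$f(h,\lambda)=E[w(h_{\tau_\lambda})+\lambda\tau_\lambda].$$
Using truncations of the same stopping time at the price $\lambda-\delta\ge0$, we get
$$\delta\,E\tau_\lambda\le f(h,\lambda)-f(h,\lambda-\delta).$$
Sum over $\lambda=\delta,2\delta,\dots$. Since $\tau_\lambda$ is nonincreasing in $\lambda$, this yields $\int_\delta^\infty E\tau_\lambda\,d\lambda\le w(h)$. Let $\delta\downarrow0$ and note that $\int_0^\infty\tau_\lambda\,d\lambda=Z_i(m)$. □

**DEFINITION 2.** The *Gittins gate* at level $x$ has weights $w_i(m)$, indices $\gamma_i(m)$ and quota $x$. When the total mass is $W>0$, the *reserve policy* searches the lowest numbered box that is open in all Gittins gates with $4x\le W$. When $W=0$ it searches any box.

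The reserve at level $x$ has mass less than $2x$, and the sum of $2x$ over the levels with $4x\le W$ is at most $W$. So the required box exists. Only finitely many of these gates contain a light box, and they can be evaluated from the observations already made.

Fix a deadline $n$ and any competing policy $\sigma$, run on the same array. Put
$$\mathbf b=\mathbf m^\sigma(n),\qquad R=W(\mathbf b),\qquad Z=\sum_i Z_i(b_i),\qquad D=R+Z.$$
Conditioning on the history of $\sigma$ and applying Lemma 2, we obtain
$$ED\le 2ER=2P_\sigma[M>n]. \tag{3.2}$$
The main step is the following comparison.

**LEMMA 3.** *Let $\varphi$ be a nonrandomized policy, and let $A$ be an event determined by its first $n$ observations. Suppose that on $A$ its first $n$ searches are legal for the Gittins gate at level $x$, and some box is open after them. Then*
$$xP(A)\le 2E[\min(x,D);A].$$

**PROOF.** Condition on the first $n$ observations of $\varphi$, with $A$ occurring, and put $\mathbf a=\mathbf m^\varphi(n)$. We show that the conditional expectation of $2\min(x,D)$ is at least $x$.

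A legal search leaves all members of the reserve unchanged. So once the reserve is full it remains full, and its largest index cannot increase.

Suppose first that the reserve is not full at $\mathbf a$. Then $\varphi$ has searched only heavy boxes, and a heavy box remains. If $R\le x$, no box is heavy at $\mathbf b$, so $b_i\ge a_i$ for all $i$, with strict inequality for some $i$. This contradicts $|\mathbf a|=|\mathbf b|$. Thus $D\ge R>x$, and the assertion holds.

Now suppose that the reserve $U$ at $\mathbf a$ is full. Let $y\ge x$ be its mass and $\lambda$ its largest index. Every light box searched by $\varphi$ had index at least $\lambda$ at the time. If $R\le x$, all searches made by $\varphi$ in box $i$ at counts $b_i,\dots,a_i-1$ were searches of a light box. Therefore
$$\lambda\sum_i(b_i-a_i)^+=\lambda\sum_i(a_i-b_i)^+\le Z\qquad\text{on }\{R\le x\}. \tag{3.3}$$

Keep the observations of $\varphi$ and run $\sigma$ from the beginning. A search by $\sigma$ uncovers a new term only when it takes a box $i$ beyond count $a_i$. For $0\le t\le n$ put
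$$d_t=\sum_{i\in U}(m_i^\sigma(t)-a_i)^+,\qquad S_t=\lambda d_t+\sum_{i\in U}f_i\big(\max(a_i,m_i^\sigma(t)),\lambda\big).$$
By (3.1) and independence, $S_t$ is a submartingale. The filtration is generated by the retained observations, the randomization of $\sigma$, and the first $t$ observations of $\sigma$. All indices in $U$ are at most $\lambda$, so $S_0=y$.

Let $\nu$ be the first $t<n$ with $\lambda d_{t+1}>y$, and let $\nu=n$ if there is none. This is a stopping time, because the next choice of $\sigma$ is known at time $t$. Always $S_\nu\le2y$. If $D\le x$, then (3.3) gives $\lambda d_n\le Z\le y$, so that $\nu=n$ and $S_\nu\le Z+R=D$. In either case
$$(x/y)S_\nu\le2\min(x,D).$$
By optional stopping, the left side has conditional expectation at least $x$. □

**THEOREM 1.** *Under any product law, the reserve policy $\pi$ satisfies*
$$P_\pi[M>n]\le32\,\inf_\sigma P_\sigma[M>n]\qquad\text{for every }n.$$

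**PROOF.** Fix $n$ and $\sigma$. As $x$ ranges over the levels, the events $A_x=\{4x\le W_n^\pi<8x\}$ partition $\{W_n^\pi>0\}$. Total mass never increases. So on $A_x$ the policy obeys the gate at level $x$ at times $0,\dots,n$, and Lemma 3 applies. By (3.2),
$$EW_n^\pi\le8\sum_x xP(A_x)\le16\sum_xE[D;A_x]\le32P_\sigma[M>n].\qquad\square$$

**REMARK.** The theorem extends to positive integer search costs $c_i$, with the total cost in place of $M$. Insert $c_i-1$ terms equal to 1 before each term of process $i$. Any policy for the problem with costs becomes a policy for the enlarged array, with time equal to cost. Conversely, simulate the reserve policy on the enlarged array, and make a real search only when an original term is reached. The cost paid never exceeds the simulated time.

## 4. Dependent processes.

To allow for $K$ product laws, one could keep $K$ reserves at each level. This would give the factor $32K$. We do better by exchanging them, when they become too expensive, for a single reserve chosen at random. We need one lemma for each stage.

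**LEMMA 4.** *Under a product law, let $T_x$ be the closing time of the Gittins gate at level $x$. Let $Y$ be the infimum of the levels $x$ with $T_x\le n$. Then $EY\le32\beta_n$.*

**PROOF.** Let $\varphi$ search the lowest numbered open box of this gate as long as there is one. By Lemma 1, $A=\{T_x>n\}$ is the event that $\varphi$ finds an open box at times $0,\dots,n$. Lemma 3 and the Cauchy–Schwarz inequality give
$$xP(T_x>n)\le4E\min(x,D^2/x).$$
Since $T_x=0$ for $x\ge2$, $Y$ is either zero or a level. Thus
$$Y=\sum_{x<Y}x\le\sum_x x\,1\{T_x>n\}.$$
Also $\sum_x\min(x,D^2/x)\le4D$. Hence $EY\le16ED$, and (3.2) holds for every $\sigma$. □

The next gate makes no use of the law. Its random multipliers are modeled on the random quanta of Kalyanasundaram and Pruhs [9].

**DEFINITION 3.** A *blind gate* at level $x$ may be started at any allocation, from which counts are then measured. Its quota is $4x$. The weight $u_i(m)$ is $w_i(m)$ rounded up to a power of 2, with zero left unchanged. The gate has a parameter $H\ge2$, which must satisfy
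$$\sum_i\min(u_i(0),x)\le Hx .$$
Put $q=2\log_2H$. For each level $u\le x$, the *phase* $(i,u)$ is the interval of counts with $u_i(m)=u$. Let $s_{iu}\le\infty$ be its length. Take independent variables $V_{iu}$ with $P(V_{iu}\le v)=v^{2q}$ for $0<v\le1$. At the $k$th count of the phase, $k\ge1$, the index is $V_{iu}u/k$ rounded up to a power of 2. Indices at other counts play no part.

**LEMMA 5.** *Fix the array. Suppose some allocation $\mathbf b$ has $|\mathbf b|\le n$ and $W(\mathbf b)\le r$. Then the closing time $T$ of the blind gate satisfies*
$$P(T>n)\le(160\,q\,r/x)^2.$$

**PROOF.** We may assume that $r>0$ and that the right side is less than 1. Then $\varepsilon=8r/x\le\frac12$ and $\sum_i u_i(b_i)\le2r\le x$.

*Step 1: a bound for legal sequences.* A *key* is a pair $\kappa=(\lambda,j)$, where $\lambda$ is a power of 2 and $1\le j\le N$. In lexicographic order the keys are arranged like the integers. Let $a_i(\kappa)$ be the first count at which box $i$ has weight zero, or is light with $(\gamma_i,i)\le\kappa$.

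At a count $m$ with $b_i\le m<a_i(\kappa)$, the box is light and its index is at least $\lambda$. If this is the $k$th count of phase $(i,u)$, then $k<2u/\lambda$. Summing over the levels $u\le u_i(b_i)$ gives
$$(a_i(\kappa)-b_i)^+\le4u_i(b_i)/\lambda. \tag{4.1}$$
In particular, $a_i(\kappa)$ is finite.

Put $X(\kappa)=\sum_iu_i(a_i(\kappa))$. This is nondecreasing in $\kappa$. Between consecutive keys only one term can change, so $X$ increases by at most $x$. Indices of light boxes are positive, so $X(\kappa)\le\sum_iu_i(b_i)\le x$ for all sufficiently low keys.

If a light box $i$ is open at some allocation, the light boxes before it have weight at least $4x$. Hence $X\ge4x$ at the key just below $(\gamma_i,i)$. If $X<4x$ at every key, only heavy boxes can be searched legally, and $T\le|\mathbf b|\le n$.

Otherwise let $\kappa=(\lambda,j)$ be the least key with $X(\kappa)\ge4x$, and write $a_i=a_i(\kappa)$. Then $X(\kappa)<5x$, and box $i$ is never open at count $a_i$. Thus $T\le|\mathbf a|$.

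*Step 2: what $T>n$ implies.* Let $U$ be the set of boxes with positive weight at $\mathbf a$. Take $U$ empty if $\kappa$ does not exist. For $i\in U$, write $u_i,s_i,V_i$ for the weight, length and multiplier of the phase containing $a_i$. Let $e_i$ be the number of searches needed to leave that phase from $a_i$. Call $i$ *easy* if $e_i\le\varepsilon u_i/\lambda$.

If $T>n$, then $|\mathbf a|>|\mathbf b|$, and (4.1) gives
$$\sum_i(b_i-a_i)^+\le\sum_i(a_i-b_i)^+\le8r/\lambda=\varepsilon x/\lambda.$$
So the boxes of $U$ that are not easy and have $b_i\ge a_i+e_i$ weigh at most $x$ in all. Those with $b_i<a_i+e_i$ have $u_i\le u_i(b_i)$, so they too weigh at most $x$ in all. The easy boxes therefore weigh at least $2x$. Since each weighs at most $x$,
$$\sum_{i\ne l,\ \text{both easy}}u_iu_l\ge2x^2\qquad\text{on }\{T>n\}, \tag{4.2}$$
the sum being over ordered pairs.

*Step 3: easy boxes are unlikely.* For each finite nonempty phase, let $c_{iu}$ be the number of the form $s_{iu}2^l$, $l$ an integer, with $c_{iu}/2<V_{iu}\le c_{iu}$. Let $\mathscr S$ be the $\sigma$-algebra generated by these numbers. Given $\mathscr S$, the multipliers remain independent.

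For any key $(\lambda,j)$, put $\lambda_i=\lambda$ if $i\le j$ and $\lambda_i=\lambda/2$ otherwise. The $k$th count of phase $(i,u)$ has $(\gamma_i,i)\le(\lambda,j)$ exactly when $k\ge V_{iu}u/\lambda_i$. The phase contains such a count exactly when $V_{iu}\le s_{iu}\lambda_i/u$, and this event belongs to $\mathscr S$. Consequently the function $X$, the key $\kappa$, the set $U$ and the weights $u_i$ are $\mathscr S$-measurable.

A box in an infinite phase is not easy. For the other $i\in U$ we have $s_i\lambda_i/u_i\ge c_i$, where $c_i=c_{iu_i}$. Hence
$$e_i=s_i-\lceil V_iu_i/\lambda_i\rceil+1>(c_i-V_i)u_i/\lambda_i .$$
So an easy box has $V_i>c_i-\varepsilon$.

This is impossible if $c_i\ge3/2$. Otherwise put $c'=\min(c_i,1)$. Under the unconditional law of a multiplier, the interval $(c_i-\varepsilon,c_i]$ has probability at most $2q\varepsilon(c')^{2q-1}$. The interval $(c_i/2,c_i]$ has probability at least $(c')^{2q}/2$, since $c_i/2\le3c'/4$ and $q\ge2$. Thus
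$$P(V_i>c_i-\varepsilon\mid\mathscr S)\le4q\varepsilon/c'\le4q\varepsilon/V_i.$$
By (4.2) and conditional independence,
$$P(T>n)\le\frac{(4q\varepsilon)^2}{2x^2}\,E\Big(\sum_{i\in U}u_i/V_i\Big)^2. \tag{4.3}$$

Let $G=\sum uV_{iu}^{-q}$, summed over all nonempty phases. Since $EV_{iu}^{-q}=2$, we have $EG\le4Hx$. Hölder's inequality gives
$$\sum_{i\in U}u_i/V_i\le(5x)^{1-1/q}G^{1/q}.$$
By Jensen's inequality, the expectation in (4.3) is at most $25x^2H^{2/q}=50x^2$. Hence $P(T>n)\le(20q\varepsilon)^2$. □

**THEOREM 2.** *There is an absolute constant $C$ such that, for every prior $\mathbf p$, the following hold.*

(i) *Given product laws $P^1,\dots,P^K$, one randomized policy is strongly optimal within a factor $C\log(2K)$ under each of them and under every mixture of them.*

(ii) *One randomized policy $\pi$ satisfies, for every array and every $n$,*
$$E[W_n^\pi\mid\alpha]\le C\log(2N)\min_{|\mathbf b|=n}W(\mathbf b).$$
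*It is therefore strongly optimal within this factor under every law.*

**PROOF.** We use an elementary fact. If $P(W\ge16x)\le(B/x)^2$ for all levels $x$, then $P(W\ge z)\le(32B/z)^2$ for all $z>0$, and integration gives
$$EW\le64B. \tag{4.4}$$
Both policies search the lowest numbered box open in all gates currently in force, and any box once the total mass $W$ is zero. Different blind gates use independent multipliers.

For (ii), start a blind gate at each level at time 0, with $H=2N$. Keep the gate at level $x$ in force while $W\ge16x$. The reserves in force have total mass at most $10W/16$, so the policy is well defined. If $W_n^\pi\ge16x$, the closing time at level $x$ exceeds $n$. Lemma 5 and (4.4) give the assertion.

For (i), keep in force the $K$ Gittins gates at level $x$, one for each law, while $W\ge16Kx$. At the first time $t_x$ at which $W<16Kx$, discard them and start a blind gate at level $x$ with $H=32K$. Keep that gate in force while $W\ge16x$. This choice of $H$ is admissible, because rounding at most doubles the mass. The Gittins reserves in force have total mass at most $W/4$, and the blind reserves at most $10W/16$. So this policy too is well defined.

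Fix $n$ and one of the laws $P^k$, and define $T_y$ and $Y$ from its Gittins gates as in Lemma 4. Fix the array and a level $x$. Suppose that $T_y\le n$ for some level $y\le x$.

The first $t_x$ searches are legal for the Gittins gate at level $y$. By Lemma 1, $t_x\le T_y\le n$. Moreover, $T_y-t_x$ further searches lead to an allocation at which every box of positive mass is reserved in that gate. This allocation has mass less than $2y$.

The first $t_x$ searches do not depend on the multipliers at level $x$. Condition on these searches and apply Lemma 5, with deadline $n-t_x$ and $r=2y$. If $W_n^\pi\ge16x$, the blind gate at level $x$ permits more than $n-t_x$ legal searches. Thus, with $q=2\log_2(32K)$,
$$P(W_n^\pi\ge16x\mid\alpha)\le(320\,q\,y/x)^2.$$
When $Y\le x$, we may take the infimum over $y$ and replace $y$ by $Y$. When $Y>x$, the resulting inequality is trivial. By (4.4),
$$E[W_n^\pi\mid\alpha]\le64\cdot320\,q\,Y .$$
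Lemma 4 now proves the assertion under $P^k$. Under a mixture, $\beta_n$ is at least the corresponding average of its values under the components, so the assertion follows by averaging. □

## 5. Illustrations and examples.

Say that a box has *length* $L$ if its first $L-1$ overlook probabilities equal 1 and the next equals 0. It is *cleared* by its $L$th search.

(a) *The classical rules have no bounded factor.* Let box 1 have mass $\varepsilon\le\frac14$ and length 1. Let box 2 have mass $1-\varepsilon$ and known length $L>1/\varepsilon$. The one-stage look ahead rule and the Gittins rule both begin with box 1. They have $P[M>L]=1-\varepsilon$, whereas $\beta_L=\varepsilon$. The reserve policy holds box 1 in the reserve at level $\frac14$ and clears box 2 first.

Boxes of known length are the jobs of [4]. The lower bounds proved there show that 32 in Theorem 1 cannot be replaced by a number less than 4 for any nonrandomized policy, or less than $e$ for any randomized one.

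(b) *A mixture of i.i.d. models in which every policy loses a factor of order $\log N$.* The use of memoryless lengths to obtain a logarithm goes back to Motwani, Phillips and Torng [12], whose competitor knows all the lengths. Here the competitor knows only the deadline. We add a box whose information is needed for one deadline and costs too much for another.

**THEOREM 3.** *There is a constant $c>0$ such that, for all large $N$, some problem with $N+1$ boxes has no policy, randomized or not, that is strongly optimal within a factor $c\log N$. Its law is a finite mixture of product laws under which each process is i.i.d.*

**PROOF.** Put
$$\eta=N^{-1/4},\qquad r=\eta N,\qquad \ell=\lfloor\tfrac18\log_2N\rfloor,\qquad s=\ell/4.$$
Boxes $1,\dots,N$ have mass $1/N$, and box 0 has mass 0. Each of boxes $1,\dots,N$ is independently *slow* with probability $\eta$, and is otherwise *fast*. Let $\theta$ be the set of slow boxes.

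Given $\theta$, all the $\alpha_{ij}$ are independent. For $i\ge1$, $\alpha_{ij}=0$ with probability $1/s$ in a slow box and $1/2$ in a fast box. In box 0, with probability $1/r$, $\alpha_{0j}$ equals a number in $[0,1)$ that encodes $\theta$. All other values are 1.

Let $L_0$ be the position of the first code, and let $T$ be the total length of boxes $1,\dots,N$. Then
$$EL_0=r,\qquad \mu=ET=2N+r(s-2),\qquad \operatorname{Var}T=O(N).$$
Consider the deadlines $n_1=\lfloor\mu-rs/2\rfloor$ and $n_2=\lceil\mu+r/20\rceil$.

For $n_1$, search box 0 until the code appears, and then clear the fast boxes. Their total length $T'$ has mean at most $2N\le n_1$ and variance $O(N)$. At most $|\theta|+(L_0+T'-n_1)^+$ of the boxes $1,\dots,N$ remain uncleared. For $n_2$, clear these boxes in turn, ignoring box 0, and apply Chebyshev's inequality. For large $N$ we obtain
$$\beta_{n_1}\le3r/N,\qquad\beta_{n_2}\le P(T>n_2)=O(N^{-1/2}). \tag{5.1}$$

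Let $\pi$ be any policy, and let $F$ be the event that it has not seen the code by time $n_1$. Let $B_n$ be the number of searches still needed at time $n$ to clear boxes $1,\dots,N$. Then
$$B_n\ge T-n+m_0^\pi(n).$$
Given $\theta$ and the history, an uncleared box contributes a mean of 2 to $B_n$ if it is fast, and $s$ if it is slow.

Suppose $P(F)\le\frac12$. We have $P(L_0\le r/10)\le\frac1{10}$ and $P(|T-\mu|>r/100)\to0$. So, for large $N$, $B_{n_2}\ge r/30$ with probability at least $\frac13$. Therefore
$$sN\,EW_{n_2}^\pi\ge EB_{n_2}\ge r/90.$$
By (5.1), the factor lost at $n_2$ is at least a constant times $N^{1/4}/s$.

Suppose instead that $P(F)>\frac12$. For large $N$,
$$E[B_{n_1};F]\ge rs/4-(\operatorname{Var}T)^{1/2}\ge rs/5.$$
On $F$, box 0 has given no information about $\theta$. An uncleared box searched at most $\ell$ times then has posterior odds of being slow at most
$$2^\ell\eta/(1-\eta)\le2N^{-1/8}\le1/s.$$
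The expected number of slow boxes of length greater than $\ell$ is $r(1-1/s)^\ell\le re^{-4}$. Count separately the fast boxes, the slow boxes searched at most $\ell$ times, and the other slow boxes. This gives
$$E[B_{n_1};F]\le(2+1)N\,EW_{n_1}^\pi+rse^{-4}.$$
Hence $EW_{n_1}^\pi\ge rs/(20N)$. By (5.1), the factor lost at $n_1$ is at least $s/60$. □

(c) *A family of $K$ product laws requiring a factor of order $\log K$.* Example (b) has $2^N$ components. Far fewer suffice if the policy must be good under each component separately.

**THEOREM 4.** *There is a constant $c>0$ such that, for all large $K$, there are a prior and $K$ product laws on at most $K$ boxes for which no policy, randomized or not, is strongly optimal within a factor $c\log K$ under every one of the laws.*

**PROOF.** Let $z=2^J$, where $J$ is the largest integer with $5\cdot2^J\le\log_2K$. For $0\le j\le J$ put $s_j=(j+1)2^{J-j}$, and take $N_j=100(J+1)2^{s_j}$ boxes of *class* $j$. Choose the prior and the unit of mass so that each of these has mass $2^j$. Under a reference law $Q$, the lengths are independent. A box of class $j$ has length $2^jg$ with probability $2^{-g}$, $g\ge1$. Terms after the first zero equal 1.

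Let $\theta$ mark one box in each class. Let $Q^\theta$ be $Q$ conditioned on the event that, for every $j$, the marked box of class $j$ has length $2^js_j=(j+1)z$. Since $\sum s_j\le4z$, the number of markings is $\prod N_j\le2^{5z}\le K$ for large $K$. The number of boxes is no greater. Laws may be repeated to make exactly $K$.

Let $\bar Q$ be the average of the $Q^\theta$. Its density with respect to $Q$ is $\prod_j(2^{s_j}\xi_j/N_j)$, where $\xi_j$ counts the boxes of class $j$ with length $(j+1)z$. Under $Q$ the $\xi_j$ are independent binomial variables. So the density has second moment at most
$$\prod_j(1+2^{s_j}/N_j)\le e^{1/100}.$$
It follows that $\bar Q$ and $Q$ differ by at most $\frac18$ on any event, including events that involve the searcher's randomization.

Let $T$ be the total length, and define
$$dP^\theta=c_0e^{-T/z}\,dQ^\theta.$$
These are product laws, and by symmetry the normalizing constant $c_0$ does not depend on $\theta$. For a policy $\pi$ put
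$$\Phi_\theta(\pi)=c_0^{-1}\sum_{n\ge0}e^{n/z}E_{P^\theta}W_n^\pi=E_{Q^\theta}\sum_{n\ge0}e^{-(T-n)/z}W_n^\pi.$$
If $\pi$ is strongly optimal within a factor $\rho$ under $P^\theta$, then $\Phi_\theta(\pi)\le\rho\,\Phi_\theta(\sigma)$ for every $\sigma$.

Let $\sigma_\theta$ clear the unmarked boxes one at a time, and then the marked boxes in decreasing order of class. Suppose $jz<T-n\le(j+1)z$. If $j\le J$, only marked boxes of classes at most $j$ remain, so $W_n<2^{j+1}$. If $j>J$, use the fact that each box has mass at most its length and at most $z$. This gives $W_n\le T-n+z\le(j+2)2^j$. Thus
$$\Phi_\theta(\sigma_\theta)\le z\sum_{j\ge0}(j+2)(2/e)^j=O(z). \tag{5.2}$$

Now let $\pi$ be arbitrary, and let $\nu$ be the first time at which $W^\pi\le z/8$. Under $Q$, an uncleared box of class $j$ has conditional mean remaining length at most $2^{j+1}$. On $\{\nu<\infty\}$, the total remaining length at $\nu$ therefore has conditional mean at most $z/4$. That length is at least $T-\nu$. Markov's inequality gives $Q(\nu\le T-z)\le\frac14$, and so $\bar Q(\nu>T-z)\ge\frac12$.

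On the latter event, $W_n^\pi>z/8$ for the $z$ integers $n$ with $T-2z<n\le T-z$. These are positive, since $T\ge N_0\ge2z$. Hence the average of $\Phi_\theta(\pi)$ over $\theta$ is at least $z^2/(16e^2)$. Comparison with (5.2) shows that $\rho$ is at least a constant times $z$. Finally, $z>\frac1{10}\log_2K$. □
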